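# SHARP INFORMATION BOUNDS FOR PROJECTION PURSUIT IN NORMAL NOISE, WITHOUT SMOOTHNESS CONDITIONS

Claude

*Autonomous unpublished manuscript*

Suppose a $p$-variate distribution has an unknown $q$-dimensional projection with unknown law $F$, and consists of independent standard normal noise in the remaining directions. We construct an estimator of the projection whose mean squared error, off an event of probability $O(n^{-1})$, is at most $\{1+o(1)\}(p-q)V/n$. Here $V$ is the largest trace of the inverse Fisher information matrix among laws whose $p$-cell histograms are all within Hellinger distance $C(p/n)^{1/2}\log^4 n$ of those of $F$. For fixed, known $q$ the result is uniform in $p$ and in all $F$ with second moment at most $n$. No density is required. When the bound tends to zero, no estimator can improve its constant throughout that neighbourhood, even if the law is disclosed. Nor can the radius be reduced to $o\{(p/n)^{1/2}\}$. The same estimator is thus efficient for regular laws, faster than root-$n$ for jumps and closed smooth hypersurfaces, and exact for laws with atoms. If fourth moments are bounded and $V=o(n/\log n)$, the mean and covariance need not be known.

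*Key words and phrases.* Adaptive estimation, Fisher information, local minimax risk, non-Gaussian component analysis, projection pursuit.

**1. Introduction.** Exploratory projection pursuit searches for the few directions in which multivariate data fail to be normal [9]. Hall [13] showed that indices built from Legendre polynomials or Hermite functions locate the best direction to within $O_p(n^{-1/2})$. His theorems concern a local maximum of the empiric index, in fixed dimension, for a twice differentiable density with compact support or sufficiently many moments. They leave open how accurately orientation *can* be determined. The question is most pressing for the features which motivate the search, such as tight clusters, edges and low-dimensional relations, because smoothness conditions exclude or blur them.

We answer it for the model in which one step of projection pursuit density approximation is exact:
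$$Y=\Theta X+Z,\qquad X\sim F,\qquad Z\sim N(0,I-\Theta\Theta^T).\tag{1.1}$$
Here $X$ and $Z$ are independent, $\Theta$ is a $p\times q$ matrix with orthonormal columns, and $F$ is a law on $\mathbb R^q$. Both $\Theta$ and $F$ are unknown, and the column space of $\Theta$ is to be estimated from $n$ independent copies of $Y$. This is also the model of non-Gaussian component analysis [2]. Hall does not assume (1.1), so neither set of results contains the other.

For regular $F$, the classical bound on mean squared error is $(p-q)/n$ times the trace of an inverse information matrix. It cannot be attained uniformly in $F$, since information can be made infinite by changes which the sample cannot detect. Our main result is that this is the only obstruction. Replace the trace by its largest value among laws with nearly the same histograms as $F$. Then one estimator attains the bound, with its exact constant, uniformly over all laws with second moment at most $n$.

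Earlier work on (1.1) gives rates no faster than root-$n$ and polynomial-time algorithms [2, 6, 11, 18]. Efficiency at a fixed regular law is the theme of Bickel [1] and, for independent components, of Chen and Bickel [3]. The closest uniform results concern location on the line. Gupta, Lee and Price [12] attain, for symmetric laws with finite variance, the information of the law smoothed at a scale of order $n^{-1/13}$. That scale is too coarse to give the right rate for a jump. Compton and Valiant [5] nearly attain the two-point testing rate for mixtures of symmetric log-concave laws, and show that this is impossible for all symmetric unimodal laws. See also [4, 16, 21].

Several of our ingredients are borrowed. Hellinger distance between interval counts is used in [5]. The variational definition of information, and the minimax property of least informative laws, are due to Huber [14]. Donoho [7] studied lower envelopes of Fisher information over sampling neighbourhoods. Our last step is a form of the fixed-point step in [2, 15], combined with the device of adding normal noise to obtain independence [17].

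Two difficulties distinguish the present problem. First, without regularity conditions there is no preliminary estimate of known accuracy, and the smoothing required may differ by orders of magnitude from one direction to another. We use a projection index whose optimizer is wrong only by an amount of blurring which the histograms cannot see. That amount can be bounded from the data. Second, when $q\ge2$ a mixture of two laws with singular information matrices may have nonsingular information, so Huber's saddle-point argument does not apply to the variance bound. We replace it by a separation argument in the cone of matrices.

Section 2 defines the bound and evaluates it in examples. Section 3 proves that it is a lower bound, Section 4 that it is attained, and Section 5 treats unknown mean and covariance. Our estimator is randomized and involves a global search. We make no claim about its computational cost.

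Throughout, $q\ge1$ and a polynomial degree $m\ge2$ are fixed, and $p>q$ may vary with $n$. Constants $C,C_0,C_1$ depend only on $q$ and $m$ unless otherwise stated. A *frame* is a $p\times q$ matrix with orthonormal columns. We write $D(\hat\Theta,\Theta)^2$ for the sum of squared sines of the principal angles between two column spaces; $|\cdot|$ for Euclidean or Frobenius norm; $\|\cdot\|$ for operator norm; and $\preceq$ for the order on symmetric matrices. *Test functions* are smooth and compactly supported.

**2. Measures of information.** For a smooth function $\psi$ on $\mathbb R^q$, put $A\psi(u)=u\psi(u)-\nabla\psi(u)$. The information of a law $G$ in direction $v$, relative to the normal, is
$$\mathcal I(G;v)=\sup_\psi\int(2v\cdot A\psi-\psi^2)\,dG,\tag{2.1}$$
the supremum being over test functions. It is convex in $G$, and lower semicontinuous in $(G,v)$ under weak convergence.

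By Riesz's theorem, (2.1) is finite if and only if some $\ell_v\in L^2(G)$ satisfies $\int v\cdot A\psi\,dG=\int\ell_v\psi\,dG$ for all $\psi$, and then it equals $\int\ell_v^2\,dG$. Suppose this is so and $|v|=1$. Taking $\psi$ of product form shows that, on almost every line parallel to $v$, the conditional law of $x=v\cdot u$ has an absolutely continuous density $g$, with
$$g'(x)/g(x)+x=\ell_v.\tag{2.2}$$

Thus $\mathcal I(G;\cdot)$ is a nonnegative quadratic form on the subspace where it is finite. List its eigenvalues as $\lambda_1(G)\le\dots\le\lambda_q(G)$, completing the list with infinite values. Equivalently,
$$\lambda_j(G)=\min_{\dim L=j}\ \sup_{v\in L,\,|v|=1}\mathcal I(G;v).\tag{2.3}$$
Put $V(G)=\sum_j1/\lambda_j(G)$. By (2.2), $V(G)=\infty$ only if some coordinate is standard normal and independent of its orthogonal complement. In that case the column space of $\Theta$ is not identifiable.

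Next we say when two laws look alike. A *cell* is the intersection of a closed, nondegenerate ellipsoid in $\mathbb R^q$ with a set $\{\pi\le0\}$, where $\pi$ is a polynomial of degree at most $m$. Define
$$d(F,G)^2=\sup\sum_{j=1}^p\{F(H_j)^{1/2}-G(H_j)^{1/2}\}^2,$$
the supremum being over disjoint, possibly empty cells $H_1,\dots,H_p$. Our bound is expressed through
$$V_\varepsilon(F)=\sup\{V(G):d(F,G)\le\varepsilon\}.$$

The distance $d$ satisfies the triangle inequality, is dominated by Hellinger distance, and has a jointly convex square. It is also weakly lower semicontinuous. To see this, dilate each ellipsoid by $1+t$ and replace $\pi$ by $\pi-t$. For small $t$ the enlarged cells are still disjoint, for all but countably many $t$ they are continuity sets, and they decrease to the original cells.

For a $q\times q$ matrix $M$ with $\|M\|\le1$, let $T_MG$ be the law of $MX+(I-MM^T)^{1/2}\zeta$, where $X\sim G$ and $\zeta$ is an independent standard normal vector. Then $T_MT_{M'}=T_{MM'}$. Under (1.1), the projection $\Omega^TY$ on a frame $\Omega$ has law $T_{\Omega^T\Theta}F$. Every view of the data is therefore a blurred version of the correct one. Moreover,
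$$d(T_MF,T_MG)\le d(F,G).\tag{2.4}$$
For invertible $M$ this follows from convexity, since invertible affine maps preserve cells. Semicontinuity gives the general case.

We now evaluate $V_\varepsilon$ in four examples, in which constants may depend on $F$. The error of our estimator will be of order $\{pV_\varepsilon(F)/n\}^{1/2}$, with $\varepsilon$ equal to $(p/n)^{1/2}$ up to a logarithmic factor.

(a) *Fixed laws and compact classes.* For any weakly compact class $\mathcal F$,
$$\sup_{\mathcal F}V_\varepsilon\to\sup_{\mathcal F}V\quad\text{as }\varepsilon\to0,\text{ uniformly in }p.$$
Indeed, suppose $F_j\to F$ and $d(F_j,G_j)\to0$. Then $F_j-G_j\to0$ uniformly over balls. The normal density is a mixture of indicators of balls, so its convolution with $G_j$ converges pointwise to its convolution with $F$. Hence $G_j\to F$. Finally, $V$ is upper semicontinuous by (2.3).

(b) *Atoms and exact relations.* Suppose $F$ gives mass exceeding $\varepsilon^2$ to a cell which meets each line in a finite set. Examples are a point and, if $m\ge4$, a sphere. Every $G$ with $d(F,G)\le\varepsilon$ charges that cell, so (2.2) fails in all directions and $V_\varepsilon(F)=0$.

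For the next two examples, let $H_j$ be any number of disjoint Borel sets in the ball of radius $r$, and let $|v|=1$ and $0<t\le1$. Writing $g^{1/2}(x+t)-g^{1/2}(x)$ as an integral and using (2.2), we obtain
$$\sum_j\{G(H_j+tv)^{1/2}-G(H_j)^{1/2}\}^2\le\tfrac14t^2\{\mathcal I(G;v)^{1/2}+r+1\}^2.\tag{2.5}$$

(c) *Jumps.* Let $q=1$ and let the density of $F$ have a jump. Apply (2.5) to an interval of length $t=C\varepsilon^2$ ending at the jump. The left side is at least $\varepsilon^2$ whenever $d(F,G)\le\varepsilon$. Thus $V_\varepsilon(F)=O(\varepsilon^2)$, and the error is at most $p/n$ up to logarithms.

(d) *Smooth relations.* Let $q\ge2$, let $\beta\ge2$ be an integer, and take $m\ge2\beta$. Suppose $F$ is a mixture of a law with bounded density and, with positive weight, the uniform law on a compact $C^\beta$ hypersurface without boundary. Near a point where $v\cdot u$ is greatest, the surface is a graph over $v^\perp$. Centre on it a number of order $\rho^{1-q}$ of disjoint balls of radius $\rho$, where $\rho^{q-1}=C\varepsilon^2$. Intersect each with the band of half-width $t/3$ about the local Taylor polynomial, where $t=C\rho^\beta$. The resulting cells satisfy $F(H_j)\ge16\varepsilon^2$ and $F(H_j+tv)\le\varepsilon^2$. So the left side of (2.5) is bounded away from zero when $d(F,G)\le\varepsilon$, uniformly in $v$. Thus $V_\varepsilon(F)=O(\varepsilon^{4\beta/(q-1)})$, and the error is at most $(p/n)^{1/2+\beta/(q-1)}$ up to logarithms.

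**3. The lower bound.** The following version of the van Trees inequality [10] allows information to be infinite in some directions. Loss is truncated so that rare gross errors play no part.

THEOREM 3.1. *Let $X$ in (1.1) have a known law $G$ with $0<V(G)<\infty$. Put $\delta^2=(p-q)V(G)/n$, and let $b>0$ satisfy $b\delta^2\le1/4$. Then every estimator, randomized or not, satisfies*
$$\sup_\Theta E\min\{D(\hat\Theta,\Theta)^2/\delta^2,\,b\}\ge1-48/b-3b\delta^2.$$

Taking $G$ nearly to attain $V_\varepsilon(F)$, we see that $(p-q)V_\varepsilon(F)/n$, when it tends to zero, is an asymptotic lower bound for the worst risk within distance $\varepsilon$ of $F$.

PROOF. Put $\nu=p-q$. We begin with a single direction $\theta$, uniform on the unit sphere of $\mathbb R^{\nu+1}$. Let the observations follow (1.1) with $q=1$, where $X_i$ has density $g_i$, and let the informations of the $g_i$ have finite sum $\mathcal J$. We claim that the angle $\alpha$ between $\theta$ and any estimator satisfies
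$$E\min(\sin^2\alpha,4a^2)\ge(1-5a^2)/(12a^{-2}+\mathcal J/\nu),\qquad0<a\le1/4.\tag{3.1}$$

The uniform law is a mixture of rotations of any other prior. We may therefore take $\theta=\theta_t=((1-|t|^2)^{1/2},t)$, where $t$ has density $\varpi\propto(1-|t|^2/a^2)_+^4$. A beta integral gives
$$\int|\nabla\varpi|^2/\varpi=4\nu(\nu+8)/(3a^2)\le12\nu^2/a^2.$$
Let $\phi$ be the standard normal density and $f(x)=\prod_i\{g_i(x_i)/\phi(x_i)\}^{1/2}$. The data matrix $y$ has density $f(y\theta)^2$ with respect to standard normal measure, and under that measure $4E|\nabla f|^2=\mathcal J$. Put $w(t,y)=\varpi(t)^{1/2}f(y\theta_t)$. For bounded $\hat t$, integration by parts in $t$ gives
$$\nu=\int(\hat t-t)\cdot\nabla_t(w^2)\le(E|\hat t-t|^2)^{1/2}\Big(4\int|\nabla_tw|^2\Big)^{1/2}.$$
This is justified by approximating $f$ by polynomials in Gaussian Sobolev norm. If $e\perp\theta$, then $ye$ and $y\theta$ are independent under normal measure. Hence
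$$4\int|\nabla_tw|^2\le12\nu^2/a^2+\nu\mathcal J/(1-a^2).$$
Give the estimator of $\theta$ a nonnegative first coordinate, and let $\hat t$ be the projection of its other coordinates on the ball of radius $a$. Then $|\hat t-t|^2\le(1+4a^2)\min(\sin^2\alpha,4a^2)$, which proves (3.1).

For the theorem, take the eigenvectors of $\mathcal I(G;\cdot)$ as the first coordinate axes and give $\Theta$ the uniform prior. Let $\alpha_j$ be the angle between its $j$th column and a unit vector in the estimated space orthogonal to its other columns. If $D<1$, the estimated space is the graph of a linear map of squared Frobenius norm at most $D^2/(1-D^2)$, and this quantity bounds $\sum_j\sin^2\alpha_j$. With $\delta_j^2=\nu/\{n\lambda_j(G)\}$, it follows that in all cases
$$\min(D^2,b\delta^2)\ge(1-b\delta^2)\sum_j\min(\sin^2\alpha_j,b\delta_j^2).$$
For each $j$ with $\lambda_j(G)<\infty$, condition on the other columns of $\Theta$ and the other coordinates of every $X_i$. By (2.2), we may apply (3.1), and $E\mathcal J=n\lambda_j(G)$. Take $4a^2=b\delta_j^2$, use Jensen's inequality, and sum over $j$. □

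**4. Attaining the bound.** Put $k=\lceil\log n\rceil$ and
$$\eta=2C_0k(p/n)^{1/2},\qquad\varepsilon=C_1k^4(p/n)^{1/2},\tag{4.1}$$
where $C_0$ comes from Lemma 4.1 below and $C_1$ is sufficiently large. Divide the sample into blocks of sizes $n_1=\lceil n/k\rceil$ and $N=n-n_1$. Let $\hat F_\Omega$ be the empiric law of $\Omega^TY$ in the first block, and let $\hat E$ denote averaging over the second. The estimator has four steps, of which the first three use only the first block.

*Step 1: a preliminary view.* Let the frame $\Omega$ minimize the index
$$\Delta(\Omega)=\sup_{\Omega'}d(\hat F_{\Omega'},T_{\Omega'^T\Omega}\hat F_\Omega).$$
This selects the view from which all other views are most nearly obtained by blurring.

*Step 2: the smoothing matrix.* Let $\mathcal S$ be the set of symmetric matrices $t$ with $0\preceq t\preceq I$ and $d(\hat F_\Omega,T_t\hat F_\Omega)\le6\eta$. Choose a symmetric $\tau_0$, with $0\preceq\tau_0\preceq I$, such that
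$$d(\hat F_\Omega,T_{\tau_0}\hat F_\Omega)\le12q\eta,\qquad I-t\preceq q^3(I-\tau_0)\quad\text{for all }t\in\mathcal S.\tag{4.2}$$
Lemma 4.2 shows that this is possible. Define the commuting matrices
$$\sigma=\tau_0^{k^2},\qquad\tau=\sigma^k,\qquad s=(I-\sigma^2)^{1/2},\qquad h=(I-\tau^2)^{1/2}.$$
If $\sigma=I$, or if $\sigma$ has an eigenvalue below $1/2$, stop and put $\hat\Theta=\Omega$. Otherwise let $L$ be the range of $s$.

*Step 3: candidate score functions.* Put
$$\mathcal R=\Big\{G:d(G,T_{\tau\sigma}\hat F_\Omega)\le2\eta,\ \int|u|^2\,dG\le n^2\Big\}.$$
This set is convex and weakly compact. By rounding matrix entries, choose a set $\mathcal W$ of at most $n^C$ positive definite matrices on $L$ with the following property: for each $W\succeq0$ of trace 1, some $W'\in\mathcal W$ has $W'\succeq W$ and $\operatorname{tr}(W'-W)\le n^{-7}$.

For $W\in\mathcal W$, let $w_j$ be the columns of $sW^{1/2}$, and put $J_W=\inf_{G\in\mathcal R}\sum_j\mathcal I(G;w_j)$. Choose test functions $\psi_{Wj}$ such that
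$$\sum_j\int(2w_j\cdot A\psi_{Wj}-\psi_{Wj}^2)\,dG\ge\min(J_W,n^3)-n^{-5}\quad\text{for all }G\in\mathcal R.\tag{4.3}$$
They exist by Fan's minimax theorem [8], because the left side is concave in the functions, and continuous and affine in $G$ on a compact convex set. Let $\mathcal L_W$ be their span. Call a space *admissible* if it is a sum of at most $q^2+1$ of the spaces $\mathcal L_W$.

*Step 4: one correction.* In the second block put $U_i=\Omega^TY_i$ and $U_i^*=\sigma U_i+s\xi_i$, where the $\xi_i$ are independent, simulated $N(0,I)$ vectors. Let $\hat G$ be the result of applying $T_\tau$ to the empiric law of the $U_i^*$. For $\psi=(\psi_1,\dots,\psi_q)^T$, let $a(\psi)$ be the matrix with columns $\int A\psi_j\,d\hat G$. Minimize
$$\int|\psi|^2\,d\hat G+n^4|s\{I-a(\psi)\}|^2\tag{4.4}$$
over all $\psi$ whose components lie in a common admissible space, and call the minimum $\hat V$. For the minimizer, put $\chi(u)=E\psi(\tau u+h\zeta)$, with $\zeta$ standard normal, and
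$$\hat\Theta=\Omega+(I-\Omega\Omega^T)\,\hat E\{Y\chi(U^*)^T\}\,\sigma\tau.\tag{4.5}$$

The minimum in Step 1 is attained by semicontinuity. All choices are understood to be made measurably.

THEOREM 4.1. *Let $n\ge C$ and $p>q$. Assume (1.1), where $F$ is any law with $\int|x|^2\,dF\le n$. Then there is an event $\mathcal E$, of probability at least $1-C/n$, such that*
$$E\{D(\hat\Theta,\Theta)^2\,1_{\mathcal E}\}\le\Big\{1+\frac C{(\log n)^{1/2}}\Big\}\frac{(p-q)V_\varepsilon(F)}n.$$

Write $\delta_n^2=(p-q)V_\varepsilon(F)/n$. The theorem gives $E\min(D^2/\delta_n^2,b)\le1+o(1)$ for each $b$, uniformly over the stated laws with $0<\delta_n<\infty$. If $\delta_n\to0$, Theorem 3.1 shows that a statistician who is told the law does no better, in the limit as $b\to\infty$, at some law within $\varepsilon$ of $F$. This is the sense in which the bound is sharp. It does not exclude faster rates on narrower classes.

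Suppose $p\log^8n=o(n)$. By example (a), the estimator attains the known-law bound at every fixed $F$ with finite second moment and $0<V(F)<\infty$. It is also asymptotically minimax, in the same truncated sense and with the exact constant, over every weakly compact class with bounded second moments and $0<\sup V<\infty$. In example (b) it recovers the subspace exactly, with probability at least $1-C/n$.

The neighbourhoods cannot be made much smaller. Take $q=1$. If $d$ were Hellinger distance, we would have $V_\varepsilon(F)=0$ for all discrete $F$ and $\varepsilon<1$. But when $F$ is uniform on $n^3$ random normal points, the data are within total variation $1/n$ of pure noise.

Likewise, suppose $p/n\to0$ and $0<\varepsilon^2=o(p/n)$. Let $F$ be the normal law conditioned to avoid $[0,\mu]$, where $\varepsilon^2\ll\mu\ll p/n$. Example (c) gives $V_\varepsilon(F)\to0$. Yet the sample has relative entropy $o(p)$ with respect to pure noise, and a uniform direction lies within $D\le c$ of a given one with probability at most $c^{p-1}$. By Fano's inequality, no estimator is consistent uniformly in $\Theta$. We do not know the best power of the logarithm in (4.1).

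PROOF OF THEOREM 4.1. We first control all projected histograms at once.

LEMMA 4.1. *Take $r\le n$ independent observations from any law on $\mathbb R^p$. With probability at least $1-1/n$, the empiric and true laws of $\Omega^TY$ are within $d$-distance $C_0(pk/r)^{1/2}$ for every frame $\Omega$.*

PROOF. For a fixed frame and fixed cells, the vector of square roots of cell frequencies has mean squared error at most $p/r$. By symmetrization, the probability that the supremum exceeds $\{x^{1/2}+(2p)^{1/2}\}r^{-1/2}$ is therefore at most twice the probability that
$$\sup\sum_j(a_j^{1/2}-b_j^{1/2})^2>x,$$
where $a_j,b_j$ are cell counts in two independent samples.

Condition on the $r$ unordered pairs of observations. Their allocation to cells is determined by the signs of $4rp$ polynomials of degree at most $m+1$. The variables are the entries of $\Omega$ and the coefficients defining the cells, and number between $p$ and $Cp$. Warren's theorem [22] implies that $r_1\ge r_0$ such polynomials in $r_0$ variables have at most $\{8e(m+1)r_1/r_0\}^{r_0}$ sign patterns. So there are at most $n^{Cp}$ allocations.

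Fix one, and let $z_j=(a_j-b_j)/(a_j+b_j)^{1/2}$, with $0/0=0$. The sum above is at most $|z|^2$. Under random exchanges within pairs, $Ee^{y\cdot z}\le e^{|y|^2}$ for all $y$. Averaging over $y\sim N(0,I/4)$ gives $Ee^{|z|^2/8}\le2^{p/2}$. Take $x=Cpk$ and sum over allocations. □

LEMMA 4.2. *A matrix satisfying (4.2) exists.*

PROOF. Consider the compact set of vectors $(I-t)^{1/2}u$ with $t\in\mathcal S$ and $|u|\le1$. If it is $\{0\}$, take $\tau_0=I$. Otherwise choose from it a basis $y_j=(I-t_j)^{1/2}u_j$, $1\le j\le l$, of its span, having maximal volume. By Cramer's rule, each vector in the set has coefficients at most 1 in absolute value. Put $\tau_0=t_1\cdots t_lt_l\cdots t_1$. The first part of (4.2) follows from (2.4) and the triangle inequality.

Given $x=x_0$, put $x_j=t_jx_{j-1}$ and $c_j=|(I-t_j)^{1/2}x_{j-1}|$. Then
$$|x_j-x_{j-1}|^2\le c_j^2\le|x_{j-1}|^2-|x_j|^2,$$
so that $\sum c_j^2\le x^T(I-\tau_0)x$. Also
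$$|y_j\cdot x|\le c_j+|x-x_{j-1}|\le\sum_{i\le j}c_i\le\{q\,x^T(I-\tau_0)x\}^{1/2}.$$
Since $|(I-t)^{1/2}x|\le\sum_j|y_j\cdot x|$ for $t\in\mathcal S$, the second part follows. □

By Lemma 4.1, with probability at least $1-1/n$,
$$d(\hat F_{\Omega'},T_{\Omega'^T\Theta}F)\le\eta\quad\text{for all frames }\Omega'.\tag{4.6}$$
Condition on a first block for which this holds. Rotating the coordinates of $X$ changes neither $D$ nor $V_\varepsilon(F)$, so we may suppose that $R=\Omega^T\Theta$ is symmetric and nonnegative definite. Let $B=(I-\Theta\Theta^T)\Omega$ be the error of the preliminary view. The next lemma shows that our smoothing dominates this error in every direction, while scarcely changing the histograms.

LEMMA 4.3. *Assume (4.6).*

(i) *If $\sigma$ has an eigenvalue below $1/2$, then some law $T_tF$ within $\varepsilon$ of $F$ has $V=\infty$.*

(ii) *Otherwise $B=Ks$ for a matrix $K$ with $\|K\|\le C/k$, and every member of $\mathcal R$ is within $\varepsilon$ of $F$.*

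PROOF. We have $\Delta(\Omega)\le\Delta(\Theta)\le2\eta$. Therefore
$$d(T_{\Omega'^T\Theta}F,\,T_{\Omega'^T\Omega R}F)\le4\eta\quad\text{for all }\Omega'.$$
Taking $\Omega'=\Theta$ gives $d(F,T_{R^2}F)\le4\eta$. Now take the bisecting frame $\Omega'=(\Omega+\Theta)(2I+2R)^{-1/2}$, for which
$$\Omega'^T\Theta=\Omega'^T\Omega=c,\qquad c=\{(I+R)/2\}^{1/2}.$$
This gives $d(T_cF,T_{cR}F)\le4\eta$. Since $\|Rc^{-1}\|\le1$, we may apply $T_{Rc^{-1}}$ to obtain $d(T_RF,T_{R^2}F)\le4\eta$. Together with (4.6), these inequalities yield
$$R\in\mathcal S,\qquad d(F,\hat F_\Omega)\le9\eta.$$
Also $d(\hat F_\Omega,T_{\tau_0^j}\hat F_\Omega)\le12qj\eta$ for every $j$. Hence $T_{\tau^2}F$ and all members of $\mathcal R$ are within $Ck^3\eta\le\varepsilon/2$ of $F$.

In case (i), $\tau^2$ has an eigenvalue $\lambda<4^{-k}\le1/n$, with unit eigenvector $v$. Put $t=\tau^2-\lambda vv^T$. Then $\mathcal I(T_tF;v)=0$. Conditioning on $X$ and comparing two normal laws, we find that the squared Hellinger distance between $T_tF$ and $T_{\tau^2}F$ is at most $C\lambda^2(1+E|X|^2)\le C/n$. This proves (i).

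In case (ii), each eigenvalue $x$ of $\tau_0$ satisfies
$$1-x^{2k^2}=(1-x)\sum_{0\le j<2k^2}x^j\ge\tfrac12k^2(1-x).$$
Since $R\in\mathcal S$, we obtain
$$B^TB=I-R^2\preceq2q^3(I-\tau_0)\preceq4q^3k^{-2}s^2.$$
Take $K$ to be $B$ times the generalized inverse of $s$. □

We may assume $V_\varepsilon(F)<\infty$, which excludes case (i). If $\sigma=I$, then $B=0$ and the estimator is exact. Suppose, then, that Steps 3 and 4 are performed. The $U_i^*$ form a sample from $T_{\sigma R}F$. By Lemma 4.1, (2.4) and Markov's inequality, $\hat G\in\mathcal R$ with probability at least $1-C/n$. Thus (4.3) applies directly to the second block, and no law of large numbers is needed for the score functions.

LEMMA 4.4. *If $\hat G\in\mathcal R$, then $\hat V\le V(G)$ for some $G\in\mathcal R$.*

PROOF. All matrices in this proof act on $L$. If $\mathcal I(G;\cdot)$ is finite on $L$, define $Q(G)$ by $v^TQ(G)v=\mathcal I(G;sv)$. For a finite-dimensional space $\mathcal L$ of test functions, define $Q_{\mathcal L}$ by
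$$v^TQ_{\mathcal L}v=\sup_{\psi\in\mathcal L}\int(2sv\cdot A\psi-\psi^2)\,d\hat G.$$
The law $\hat G$ is a mixture of the normal laws $N(\tau U_i^*,h^2)$, and $s\preceq h$. By convexity,
$$\mathcal I(\hat G;sv)\le\hat E(sv\cdot\tau U^*)^2+|v|^2.$$
Consequently
$$0\preceq Q_{\mathcal L}\preceq Q(\hat G)\preceq(n^2+1)I.\tag{4.7}$$

Let $\mathcal K$ be the set of symmetric matrices which dominate $Q(G)$ for some $G\in\mathcal R$. It is nonempty, and it is convex because information is convex. We claim that it meets the convex hull of the matrices $Q_{\mathcal L_W}+n^{-4}I$, $W\in\mathcal W$.

If not, a nonzero symmetric matrix $W$ separates the two sets. Since $\mathcal K$ is closed under addition of nonnegative definite matrices, we may take $W\succeq0$ and $\operatorname{tr}W=1$, with
$$\operatorname{tr}(WQ_{\mathcal L_{W'}})+n^{-4}\le\inf_{Q\in\mathcal K}\operatorname{tr}(WQ)\quad\text{for all }W'\in\mathcal W.$$
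Choose $W'$ approximating $W$ as in Step 3. By (4.7), $J_{W'}\le n^3$. Then (4.7) and (4.3) give
$$\operatorname{tr}(WQ_{\mathcal L_{W'}})\ge\operatorname{tr}(W'Q_{\mathcal L_{W'}})-2n^{-5}\ge J_{W'}-3n^{-5}.$$
As $W'$ is positive definite and dominates $W$,
$$J_{W'}=\inf_{\mathcal K}\operatorname{tr}(W'Q)\ge\inf_{\mathcal K}\operatorname{tr}(WQ).$$
This is a contradiction when $n>3$, and the claim follows.

By Carathéodory's theorem, a point of the intersection involves at most $q^2+1$ members of $\mathcal W$. The sum $\mathcal L$ of the corresponding spaces is admissible. Since $Q_{\mathcal L}$ increases with $\mathcal L$, we have $Q_{\mathcal L}+n^{-4}I\succeq Q(G)$ for some $G\in\mathcal R$.

Minimizing (4.4) over $\mathcal L^q$ is a ridge regression problem, with value
$$\operatorname{tr}\{s(Q_{\mathcal L}+n^{-4}I)^{-1}s\}\le\operatorname{tr}\{sQ(G)^{-1}s\}.$$
The right side is the sum of the reciprocal eigenvalues of $\mathcal I(G;\cdot)$ restricted to $L$. By (2.3), it is at most $V(G)$. □

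The score function in Step 4 is selected using the observations on which it is then evaluated. Our last lemma controls the effect of that selection. For a scalar test function $\psi$, define $\chi$ as in Step 4 and put
$$S(\psi)=\hat E\{\xi\chi(U^*)-s\nabla\chi(U^*)\}.$$

LEMMA 4.5. *Conditional on all the observations, with probability at least $1-C/n$,*
$$|S(\psi)|^2\le CkN^{-1}\int\psi^2\,d\hat G$$
*for every $\psi$ in every admissible space.*

PROOF. Put
$$\chi_i(z)=\chi(\sigma U_i+sz),\qquad\Psi_i(z)=E\psi(\tau\sigma U_i+\tau sz+h\zeta)^2.$$
Then $\sum_i\Psi_i(\xi_i)=N\int\psi^2\,d\hat G$. Because $x^{-k}-1\ge k(1-x)$ on $(0,1]$, we have $\tau s=hM$ for a symmetric $M$ with $\|M\|^2\le1/k$.

We use the change of measure underlying Wang's Harnack inequality [20]. With $y=M(z'-z)$,
$$\chi_i(z')=E\{\psi(\tau\sigma U_i+\tau sz+h\zeta)\exp(y\cdot\zeta-|y|^2/2)\}.$$
Apply the Cauchy–Schwarz inequality to this formula and to its derivative in $z'$. The result is
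$$\chi_i(z')^2+|\nabla\chi_i(z')|^2\le2\Psi_i(z)e^{2|y|^2}\le2\Psi_i(z)e^{4(|z|^2+|z'|^2)/k}.$$
Define
$$\mu_i(\psi)=\sup_{z'}\{\chi_i(z')^2+|\nabla\chi_i(z')|^2\}e^{-4|z'|^2/k},\qquad\mu=\sum_i\mu_i.$$
Then $\mu^{1/2}$ is a seminorm which does not depend on the $\xi_i$. The event $\max_i|\xi_i|^2\le8k$ has probability at least $1-C/n$, and on it
$$\mu(\psi)\le CN\int\psi^2\,d\hat G\quad\text{for all }\psi.\tag{4.8}$$

Now $NS(\psi)$ is the sum of the independent vectors $\xi_i\chi_i(\xi_i)-\nabla\chi_i(\xi_i)$. They have zero means, by integration by parts, and lengths at most $\mu_i^{1/2}(1+|\xi_i|)e^{2|\xi_i|^2/k}$. Replace the $i$th by zero when $|\xi_i|^2>8k$. The truncated vector has length at most $C\mu_i^{1/2}(1+|\xi_i|)$, and by Cauchy–Schwarz its mean has length at most $C\mu_i^{1/2}/n$. By the sub-Gaussian form of Hoeffding's inequality, the truncated sum exceeds $x\mu^{1/2}$ in length with probability at most $Ce^{-x^2/C}$.

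That sum is linear in $\psi$. There are at most $n^C$ admissible spaces, each of bounded dimension, and in each the unit ball of $\mu^{1/2}$ has a $\tfrac12$-net of bounded size. Take $x=Ck^{1/2}$, sum over the nets, and use (4.8). □

We can now finish the proof. Let $\mathcal E$ be the event that (4.6) holds and that, if Step 4 is reached, $\hat G\in\mathcal R$ and the conclusion of Lemma 4.5 holds. Since $\Omega^T\hat\Theta=I$, we have $\hat\Theta^T\hat\Theta\succeq I$. Hence
$$D(\hat\Theta,\Theta)\le|(I-\Theta\Theta^T)\hat\Theta|=|B+\hat E\{(Z-BU)\chi^T\}\sigma\tau|,$$
where $\chi$ is evaluated at $U^*$.

Put $Z_i^*=Z_i-K\sigma\xi_i$. Given $X_i$, the vectors $Z_i^*$ and $U_i^*=\sigma RX_i+\sigma B^TZ_i+s\xi_i$ are jointly normal, with cross-covariance $B\sigma-K\sigma s=0$. Therefore the $Z_i^*$ are independent of all the pairs $(X_j,U_j^*)$, and so of the selected score function.

Using $\sigma^2+s^2=I$, we find that
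$$Z-BU=Z^*+K\sigma^{-1}(\xi-sU^*).$$
Integration by parts in $\zeta$ gives $\hat EA\chi_j(U^*)=\tau^{-1}\int A\psi_j\,d\hat G$. Let $S$ be the matrix with columns $S(\psi_j)$. Combining these identities,
$$B+\hat E\{(Z-BU)\chi^T\}\sigma\tau=\big[\hat E(Z^*\chi^T)+K\sigma^{-1}S+K(\sigma\tau)^{-1}s\{I-a(\psi)\}\big]\sigma\tau.\tag{4.9}$$

On $\mathcal E$, the second term in brackets has norm at most $C\{\hat V/(kN)\}^{1/2}$, by Lemmas 4.3 and 4.5. Since $\|(\sigma\tau)^{-1}\|\le2^{k+1}\le4n$, the third has norm at most $C\hat V^{1/2}/n$, by (4.4). For the first, Jensen's inequality gives $\hat E|\chi|^2\le\hat V$, and so
$$E\big\{|\hat E(Z^*\chi^T)|^2\,\big|\,U_1^*,\dots,U_N^*\big\}\le(p-q+Ck^{-2})\hat V/N.$$
By Lemmas 4.3 and 4.4, $\mathcal E$ is contained in the event $\{\hat V\le V_\varepsilon(F)\}$, which is determined by the $U_i^*$. Integrate the last display over that event, apply Minkowski's inequality to (4.9), and use $\|\sigma\tau\|\le1$ and $n/N\le1+C/k$. The theorem follows. □

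**5. Empiric standardization.** Suppose now that we observe $\mu_0+\Lambda Y$, where $Y$ satisfies (1.1), $F$ has zero mean and identity covariance, and the vector $\mu_0$ and invertible matrix $\Lambda$ are unknown. The target is the space of linear forms which depend only on $X$. We measure error by $D$ after expressing the estimated forms in terms of $Y$. The covariance matrix can in general be estimated no faster than root-$n$, so one might expect the faster rates above to be lost. They are not.

Set aside a further block of $n_1$ observations, and use its mean and covariance to sphere the rest. Call the sphered vectors $Y'$. Apply the four steps to them, with two changes. In the definition of $\mathcal R$, replace the moment bound $n^2$ by $2q$. In place of (4.5), use
$$\hat\Theta=\Omega+\{\hat\Sigma^{-1}-\Omega(\Omega^T\hat\Sigma\Omega)^{-1}\Omega^T\}\,\widehat{\operatorname{cov}}(Y',\chi)\,\sigma\tau,\tag{5.1}$$
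where $\hat\Sigma$ is the covariance matrix of $Y'$ in the last block.

THEOREM 5.1. *Let $p$, $F$, $\Theta$, $\mu_0$ and $\Lambda$ vary with $n$. Suppose the laws $F$ have zero mean, identity covariance and bounded fourth moments, and that $V_\varepsilon(F)=o(n/\log n)$. Put $\delta_n^2=(p-q)V_\varepsilon(F)/n$. Then for each $b>0$ the estimator (5.1) satisfies*
$$\limsup_{n\to\infty}E\min(D^2/\delta_n^2,\,b)\le1,$$
*where $0/0=0$.*

PROOF. Finiteness of $V_\varepsilon(F)$ implies $\varepsilon<2^{1/2}$. Hence $\alpha=(p/n_1)^{1/2}\to0$, and also $\alpha=o(\eta)$. We use the standard fact that the covariance matrix of $r\ge p$ standard normal $p$-vectors is within $O_p\{(p/r)^{1/2}\}$ of $I$ in operator norm [19].

Two maps which sphere the same sample differ by an orthogonal transformation. Up to such a transformation, therefore, $Y'=(X',Z')$, where
$$X'=\Sigma_0^{-1/2}(X-\bar X),\qquad Z'=\Gamma_0^{-1/2}(Z-\bar Z-\beta_0X').$$
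The means, the regression matrix $\beta_0$ and the covariances $\Sigma_0,\Gamma_0$ are computed from the extra block. The norms of $\bar X$ and $\Sigma_0-I$ are $O_p(n_1^{-1/2})$, and the operator norms of $\bar Z$, $\beta_0$ and $\Gamma_0-I$ are $O_p(\alpha)$.

Condition on that block, and let $F'$ be the law of $X'$. Uniformly over projections of $Z'$ of dimension at most $q$, the joint law of $X'$ and the projection is within Hellinger distance $O_p(\alpha)$ of $F'$ times a standard normal law. Lemma 4.1 uses only half of the allowance $\eta$. So (4.6) holds for $F'$ with probability tending to one. If Step 4 is reached, the same is true of $\hat G\in\mathcal R$, since the second moment of $\hat G$ tends to $q$. Lemmas 4.3–4.5 therefore apply.

We next transfer the information bound from $F'$ to $F$. Let $G'$ be within $\varepsilon$ of $F'$, with second moment at most $2q$. Its image $G$ under $x=\bar X+\Sigma_0^{1/2}x'$ is within $\varepsilon$ of $F$. If $G'$ has score $\ell_v$ in direction $v$, then $G$ has score
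$$\ell_v-v\cdot x'+\Sigma_0^{1/2}v\cdot x$$
in direction $\Sigma_0^{1/2}v$. By (2.3),
$$\lambda_j(G)^{1/2}\le\{1+o_p(1)\}\lambda_j(G')^{1/2}+O_p(n_1^{-1/2}).$$
Since $n_1\lambda_j(G)\ge n_1/V_\varepsilon(F)\to\infty$, we obtain $V(G')\le\{1+o_p(1)\}V_\varepsilon(F)$, uniformly in $G'$. This excludes case (i) of Lemma 4.3, in which the law $T_tF'$ has second moment $q+o_p(1)$. If $\sigma=I$, the estimator is exact. Otherwise Lemma 4.4 gives $\hat V\le\{1+o_p(1)\}V_\varepsilon(F)$.

Formula (5.1) is affine equivariant, so we evaluate it in the coordinates $(X,Z)$. The $Z$-coefficients of $U$ form the matrix $\Gamma_0^{-1/2}B$. Rename it $B$; we still have $B=Ks$ with $\|K\|\le C/k$. Let $\Sigma_U$ be the sample covariance of $U$. The correction in (5.1) is empirically uncorrelated with $U$, while $\Sigma_U$ and the sample covariance of $Y$ both tend to the identity in operator norm. Hence $D$ is at most $1+o_p(1)$ times the norm of the $Z$-coefficients of the estimated forms. By the partitioned regression formula, these coefficients are
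$$B+\big\{\Gamma^{-1}\hat E(Z\chi_\circ^T)-B\Sigma_U^{-1}\widehat{\operatorname{cov}}(U,\chi)\big\}\sigma\tau.\tag{5.2}$$
Here $\chi_\circ$ is the residual of $\chi$, and $\Gamma$ the residual covariance of $Z$, after regression on $(1,X)$ in the last block.

Substitute $Z=Z^*+K\sigma\xi$. We have $\|\Gamma-I\|=O_p\{(p/n)^{1/2}\}$ and $|\hat EU|+\|\Sigma_U-I\|=O_p(\alpha)$. The projection of the simulated noise matrix on the span of the regressors $(1,X)$ has norm $O_p(1)$. Since $\hat E|\chi|^2\le\hat V$ and $\|K\|\le C/k$, expression (5.2) equals
$$\Gamma^{-1}\hat E(Z^*\chi_\circ^T)\sigma\tau+\big[B+\hat E\{(K\sigma\xi-BU)\chi^T\}\sigma\tau\big]+O_p\big[\{p\hat V/(kn)\}^{1/2}\big].$$
The middle term consists of the last two terms of (4.9), and is $o_p(\delta_n)$. So is the remainder. Finally, $\chi_\circ$ is determined by the pairs $(X_i,U_i^*)$, which are independent of the $Z_i^*$, and $\hat E|\chi_\circ|^2\le\hat V$. The conditional mean square of $\hat E(Z^*\chi_\circ^T)$ is therefore at most $\{1+o_p(1)\}\delta_n^2$. As the loss is bounded, the result follows. □
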